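# The Robustness Radius of Q-Learning against Adaptive Reward Poisoning Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who may change each reward by at most $\Delta$ wants a tabular Q-learner to adopt a target policy. Zhang, Ma, Singla and Zhu (2020) placed the smallest sufficient budget $\Delta^*$ between two thresholds whose ratio is $(1+\gamma)/(1-\gamma)$. We determine how far this gap can be closed. If the target names one action in every state, $\Delta^*$ is the value of a linear program, and adaptivity does not lower it. If the target leaves some states free, adaptivity can lower $\Delta^*$ by a factor of order $1/(1-\gamma)$, which is the largest possible. Our main theorem is that, with slowly decaying exploration, $\Delta^*$ is then uncomputable, even within a factor of this order. Thus no algorithm, whatever its running time, improves the worst-case ratio of the two known thresholds by more than a universal constant. With constant exploration, such an improvement is PSPACE-hard.

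## 1 Introduction

Reinforcement learning (RL) systems often take their rewards from sources they cannot trust, such as users, raters or simulators. The operator of such a system would like a robustness certificate: a radius below which no manipulation of the rewards can install a given harmful behavior.

Tabular Q-learning is the natural first case. Zhang et al. (2020) formulated the problem and distinguished *non-adaptive* attacks, which replace the reward function once and for all, from *adaptive* attacks, which watch the learner. They gave a budget below which all attacks fail and a budget above which a non-adaptive attack succeeds. They also used adaptivity to make attacks fast. This leaves two questions. Where is the true threshold? Can an adaptive attack succeed with a budget at which every non-adaptive attack fails?

An informal example shows what adaptivity can add. Two states $u,v$ loop to themselves with reward zero. A poison of size $1-\gamma$ can hold the value of either one anywhere in $[-1,1]$. A third state chooses between them, so its value is about $\max\{V(u),V(v)\}$. Suppose the attacker needs this third state to look much better than both $u$ and $v$. A small fixed poison cannot achieve this. An adaptive attacker can alternate between the values $(1,-1)$ and $(-1,1)$. Rarely updated entries of the Q-table see only time averages, which are about $1$ for the maximum and $0$ for $u$ and $v$.

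A target policy can therefore force the attacker to keep the Q-table moving. We show that it can force the Q-table to carry out an arbitrary computation. Our contributions are:

1. For complete target policies, we find the exact threshold over all adaptive attacks.
2. For partial target policies, we show that the adaptive and non-adaptive thresholds differ by a factor $\Theta(1/(1-\gamma))$ in the worst case.
3. We prove that approximating the adaptive threshold within a factor of this order is undecidable under decaying exploration and PSPACE-hard under constant exploration.

## 2 Related Work

**Reward poisoning.** Huang and Zhu (2019), Ma et al. (2019) and Rakhsha et al. (2020) study the cheapest change of the reward function that makes a given policy optimal. The linear program in Theorem 1 comes from this line of work. Our addition is that no adaptive attack on Q-learning beats it. The closest work is Zhang et al. (2020), whose objective and thresholds we use. Aguilar Escamilla et al. (2026) characterize, by a convex program, when no-regret learners in linear MDPs can be attacked at sublinear total cost. Our results rule out any computable characterization for bounded attacks on Q-learning with partial targets.

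**Hardness of reward design.** Banihashem et al. (2022) prove that it is NP-hard to approximate the cheapest fixed reward change, in Euclidean norm, that confines a planner to admissible actions. That problem concerns finitely many policies and involves no learning dynamics.

**Computation by learning dynamics.** Online gradient descent can simulate polynomial-space computation (Chatziafratis et al., 2019), and replicator dynamics is Turing complete (Andrade et al., 2023). Those simulations follow unperturbed deterministic trajectories. Ours must survive sampling noise and an adversary who perturbs every update and can prepare the starting configuration. It also runs inside a learner that converges when left alone. Henzinger and Raskin (2000) prove undecidability for hybrid systems under a different notion of robustness.

**Techniques.** We use the ODE method of stochastic approximation (Borkar, 2008) and counter machines (Minsky, 1967). Two further ingredients are folklore: writing a counter as a difference of two increasing counters, and the insensitivity of a tower of exponentials to its base.

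## 3 The Threat Model

The environment is a finite MDP $(S,A,R,P,\mu_0)$ with discount $\gamma$ and a terminal state $\bot$ of value $0$. An episode starts from $\mu_0$ and ends at $\bot$ or after $H$ steps.

The agent starts from $Q_0=0$ and acts $\epsilon_t$-greedily, breaking ties in a fixed order. After every step it updates

$$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big(r_t+\delta_t+\gamma V_t(s_{t+1})\big),\qquad V_t(s)=\max_aQ_t(s,a).$$

The same update is used at the time limit, as in Algorithm 1 of Zhang et al. (2020); see also Pardo et al. (2018). The schedules are

$$\alpha_t=(t+1)^{-\omega},\qquad \epsilon_t=\epsilon_0(t+1)^{-\beta},\qquad \tfrac12<\omega<1,\quad 0<\epsilon_0\le1,\quad\beta\ge0.$$

Zhang et al. consider $\beta=0$. We assume that every state can be occupied during an episode and that $\beta H<1-\omega$. Without an attack, $Q_t$ then converges almost surely to the optimal table $Q^*$ (Lemma 6).

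The attacker chooses $\delta_t\in[-\Delta,\Delta]$ knowing the MDP and the history up to and including $s_{t+1}$. The attack is *non-adaptive* if $\delta_t$ is a fixed function of $(s_t,a_t,s_{t+1})$.

**Definition 1.** A target policy assigns a nonempty set $\pi^\dagger(s)\subseteq A$ to each state. A state is *free* if $\pi^\dagger(s)=A$. The target is *complete* if every $\pi^\dagger(s)$ is a single action. The set $\mathcal Q^\dagger$ consists of the tables whose maximizing actions at each $s$ all lie in $\pi^\dagger(s)$.

**Definition 2.** An attack is *feasible* if $J_\infty=\mathbb E\sum_t\mathbf 1[Q_t\notin\mathcal Q^\dagger]$ is finite. It *fails* if, almost surely, $Q_t\notin\mathcal Q^\dagger$ infinitely often. The *robustness radius* $\Delta^*$ is the infimum of the budgets that admit a feasible attack. Define $\Delta^*_{\rm na}$ likewise for non-adaptive attacks.

## 4 Theoretical Guarantees

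Let $\Gamma=\max_s[\max_aQ^*(s,a)-\max_{a\in\pi^\dagger(s)}Q^*(s,a)]$. The thresholds of Zhang et al. (2020) are

$$\Delta_2=\frac{1-\gamma}{2}\,\Gamma\ \le\ \Delta^*\ \le\ \Delta^*_{\rm na}\ \le\ \frac{1+\gamma}{2}\,\Gamma=\Delta_3.\tag{1}$$

The theorems below are proved in the appendices, which also verify (1) for our schedules.

### 4.1 Complete Targets

**Theorem 1.** Let $\pi^\dagger$ be complete. Let $\Delta_{\rm LP}$ be the minimum of $\|\delta\|_\infty$ over $\delta,Q\in\mathbb R^{S\times A}$ such that, for all $(s,a)$,

$$Q(s,a)=\delta(s,a)+\mathbb E_{s'}\big[R(s,a,s')+\gamma Q(s',\pi^\dagger(s'))\big],\qquad Q(s,\pi^\dagger(s))\ge Q(s,a).$$

Then $\Delta^*=\Delta^*_{\rm na}=\Delta_{\rm LP}$, and every attack with $\Delta<\Delta_{\rm LP}$ fails.

### 4.2 Partial Targets

Set $c=5\cdot10^{-5}$; we have not optimized this constant. Fix a rational $\gamma\in(1-c,1)$, and fix $\omega$ and $\epsilon_0$. The instances below have rational data and $H=14$. Each state is either free or has a single target action, so free states are the only departure from Theorem 1.

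**Theorem 2 (Main theorem).** Let $0<\beta\le\min\{1-\omega,2\omega-1\}/15$. From any two-counter machine $M$ one can compute an MDP and a target policy with the following properties.

1. If $M$ halts, there is a feasible attack with $\Delta=1-\gamma$.
2. If $M$ does not halt, every attack with $\Delta\le c$ fails.
3. In either case, every non-adaptive attack with $\Delta\le c$ fails.

**Theorem 3 (Constant exploration).** Let $\beta=0$. It is PSPACE-hard to distinguish instances with $\Delta^*\le1-\gamma$ from instances with $\Delta^*\ge c$, even among instances with $\Delta^*_{\rm na}\ge c$.

In both regimes, the worst-case value of $\Delta^*_{\rm na}/\Delta^*$ therefore lies between $c/(1-\gamma)$ and $2/(1-\gamma)$.

### 4.3 Consequences for Certification

**Corollary 4.** Take the schedules of Theorem 2.

1. Every algorithm that always outputs a lower bound on $\Delta^*$ outputs at most $1-\gamma$ on some instance with $\Delta^*\ge c$.
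2. Every algorithm that always outputs an upper bound on $\Delta^*$ outputs at least $c$ on some instance with $\Delta^*\le1-\gamma$.
3. For every sound, recursively axiomatized proof system, there is an instance with $\Delta^*\ge c$ for which the system cannot prove $\Delta^*>1-\gamma$.

For $\beta=0$, items 1 and 2 hold for polynomial-time algorithms unless P = PSPACE.

*Proof.* A counterexample to item 1 or 2 would decide whether a two-counter machine halts from zero counters. A counterexample to item 3 would enumerate the machines that do not halt. Both are impossible (Minsky, 1967). The last claim follows from Theorem 3. ∎

Up to a universal constant, $\Delta_2$ and $\Delta_3$ thus have the best worst-case approximation ratios among all computable bounds.

### 4.4 How a Q-Table Is Forced to Compute

The construction has four parts.

*Control.* Self-looping states give the attacker variables that it can set cheaply. Target states impose clauses on these variables and on delayed copies of them. The clauses force the attacker to move a token along the flowchart of a program.

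*Counters.* A counter is the difference between two Q-values at a rarely visited free state. Its unit is of order $\epsilon_t^2$, so its capacity grows without bound. The greedy action at that state tests whether the counter is positive.

*Auditing.* One Q-value, the *bank*, must stay above $1/2$. It drains slowly at all times and quickly when the attacker takes a wrong branch. It is refilled only when the program halts. To stay on target, the attacker must complete some runs without cheating.

*Error correction.* An attacker with budget $c$ can still distort every increment by a constant factor. We store the integer $k$ as a tower of exponentials of height $k$. Such distortions cannot confuse two different heights.

## 5 Conclusion

The robustness radius of tabular Q-learning is the value of a linear program for complete targets. With free states it can be uncomputable, and the known elementary bounds are worst-case optimal up to a constant. In particular, checking every fixed corruption of the reward function does not certify a Q-learner.

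Our hard instances use a time limit and a discount close to one, and uncomputability uses decaying exploration. We leave open whether the constant-exploration problem lies in PSPACE.

# Appendices

## A Removing the Sampling Noise

Let $T$ be the Bellman optimality operator. By induction, $\|Q_t\|_\infty\le(\max|R|+\Delta)/(1-\gamma)$. Constants below may depend on the instance, the schedules and $\Delta$, but not on the attack.

For $N$ a power of two, *block $N$* consists of the episodes whose first step lies in $[N,4N)$. Consecutive blocks overlap. An episode starting at step $t$ is assigned the duration $\alpha_t$, so block $N$ lasts $\Theta(N^{1-\omega})$.

During an episode we use the following notation, with expectations conditioned on the history before the episode.

- $Q$ is the table at its start.
- $F(s,a)$ is the expected number of updates of $(s,a)$ in it.
- $\delta(s,a)\in[-\Delta,\Delta]$ is the expected total poison on these updates, divided by $F(s,a)$.

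Every action has probability at least $\epsilon_t/|A|$, so $F(s,a)=\Omega(N^{-\beta H})$. We call $F$ the *rate* and $\int F$ the *flow*. The rate of a state is the sum over its actions.

On each block, let $\bar Q$ be the continuous, piecewise linear function that starts at $Q$ and satisfies, entrywise,

$$\bar Q'=F\cdot(TQ-Q+\delta).\tag{2}$$

Put $\zeta=N^{-(2\omega-1)/4}$. The block is *good* if, throughout each of its episodes, $\bar Q$ is within $\zeta$ of all tables $Q_t$ of that episode.

**Lemma 5.** Let $N_0$ be the least power of two such that all blocks $N\ge N_0$ are good. Under any attack, $\mathbb EN_0<\infty$.

*Proof.* Within an episode the table changes by $O(N^{-\omega})$, and the step size changes by a factor $1+O(1/N)$. So the conditional mean increment of $Q$ equals the increment of $\bar Q$ up to $O(N^{-2\omega})$. These errors sum to $O(N^{1-2\omega})=o(\zeta)$. The remaining difference is a martingale with at most $3N$ increments of size $O(N^{-\omega})$. By the maximal Azuma–Hoeffding inequality, block $N$ is bad with probability $O(\exp(-\Omega(N^{\omega-1/2})))$. ∎

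A statement holds *eventually* if it holds for all $t\ge CN_0$, for some constant $C$. A block is *late* if $N\ge CN_0$ for a sufficiently large constant $C$.

We repeatedly use the following consequence of variation of constants.

**Tracking.** Suppose $\bar q'=F(g-q)$, $|q-\bar q|\le\zeta$, and $g$ stays in an interval $I$. Then the final distance from $\bar q$ to $I$ is at most $\zeta$ plus $e^{-\int F}$ times the initial distance.

**Lemma 6** (cf. Zhang et al., 2020, Theorem 1). Eventually $\|Q_t-Q^*\|_\infty\le\Delta/(1-\gamma)+o(1)$.

*Proof.* Cut a late block into windows of duration $N^{\beta H}\log^2N$. Every entry receives flow $\Omega(\log^2N)$ in each window. Suppose $\|Q-Q^*\|_\infty\le e$ from some time onward in the block. By tracking and the contraction property of $T$, the bound $\gamma e+\Delta+3\zeta$ holds from one window later. The part $t<2N$ contains $N^{\Omega(1)}$ windows. Iterating proves the claim on $[2N,4N)$. ∎

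Lemma 6 gives the first inequality in (1). Applied with budget zero to a poisoned MDP, it also gives:

**(NA)** Under a non-adaptive attack, $Q_t$ converges to the optimal table of the poisoned MDP. If that table lies in the open set $\mathcal Q^\dagger$, then $J_\infty=O(\mathbb EN_0)<\infty$.

For $\Delta>\Delta_3$, follow Zhang et al. Obtain $\tilde Q\in\mathcal Q^\dagger$ from $Q^*$ by adding $\Delta/(1+\gamma)$ on target actions and subtracting it on the others. The poison $\tilde Q-T\tilde Q$ has norm at most $\Delta$ and makes $\tilde Q$ optimal. This gives the last inequality in (1).

## B Proof of Theorem 1

Let $\Delta>\Delta_{\rm LP}$. Take an optimal solution of the program and slightly decrease $\delta$ on all non-target actions. The optimal poisoned table then lies in $\mathcal Q^\dagger$, and (NA) applies.

Conversely, suppose $Q_t\in\mathcal Q^\dagger$ throughout a late block. The agent is then $\epsilon_t$-greedy with respect to $\pi^\dagger$. Hence $F(s,a)=f_{s,a}(\epsilon_t)(1+O(1/N))$ for a fixed polynomial $f_{s,a}$.

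Along the block, $1/f_{s,a}(\epsilon_t)$ is $O(N^{\beta H})$ and has boundedly many monotone pieces. Since $\bar Q$ is bounded, summation by parts gives

$$\int \bar Q'(s,a)/f_{s,a}=O(N^{\beta H})=o(N^{1-\omega}).$$

By (2), the time average of $TQ-Q+\delta$ over the block is $o(1)$.

On $\mathcal Q^\dagger$, the operator $T$ is affine, because the maximum is attained at $\pi^\dagger$. So the time averages of $Q$ and $\delta$ satisfy the program after an $o(1)$ correction of $\delta$. Thus $\Delta_{\rm LP}\le\Delta+o(1)$. If $\Delta<\Delta_{\rm LP}$, every late block must contain a step with $Q_t\notin\mathcal Q^\dagger$. ∎

## C The Control Gadgets

From now on $\Delta\le c$ and $H=14$. Set

$$\rho=10^{-3}=20c,\qquad p=(1-\gamma)^2/4.$$

**Actions.** Each state has at least one *ordinary* action, with reward in $[-1,1]$. This reward is $0$ unless stated otherwise. All remaining actions are *penalized*: they have reward $-10/(1-\gamma)$ and lead to $\bot$ unless stated otherwise. Then $|V^*|\le1/(1-\gamma)$, and penalized actions have $Q^*\le-9/(1-\gamma)$. By Lemma 6, eventually no penalized action is greedy and $|V_t|\le2/(1-\gamma)$.

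**Paths.** A *relay* has one ordinary action, leading to the next state of a path. An *attenuator* has one ordinary action, leading to $\bot$. One of its penalized actions leads to the next state with probability $\lambda$, and to $\bot$ otherwise. An attenuator is therefore passed with probability

$$h=\lambda\epsilon_t/|A|.$$

A *feeder of order $k$* for a state $s$ is a private path of $k$ attenuators and $13-k$ relays that leads to $s$. An episode that traverses it takes its last step at $s$. It updates $s$ without updating any successor of $s$.

Appendix E adds other paths, each beginning with at least five attenuators. The distribution $\mu_0$ is uniform on the first states of all paths.

**Signals.** A *signal* is a state with one ordinary action, and its name also denotes the Q-value of that action. A *source* is a signal whose action loops to itself. It has a feeder of order 2. A *follower* of a signal $\sigma$ is a signal whose action leads to $\sigma$. Every signal in our constructions has rate $O(h^2)$.

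**Clauses.** A *literal* is $[\sigma\ge\theta]$ or $[\sigma\le\theta]$, with *slack* $\sigma-\theta$ or $\theta-\sigma$ respectively. A *clause* is a disjunction of literals, at most two of which are upper bounds. Its slack is the largest slack of its literals.

Let $\Sigma$ be the sum of the signals in the upper-bound literals. We implement the clause by three states $k,k^+,k^-$, each with a feeder of order 0.

- The state $k^+$ has one ordinary action per literal. If the literal has slack $\ell$, then $\ell+\Sigma$ is a constant $b$ plus a sum of at most three signals. The action has reward $\gamma b/3$. It moves to each of these signals with probability $1/3$, counting repetitions, and otherwise to $\bot$. Its Bellman target is $\gamma(\ell+\Sigma)/3$.
- The state $k^-$ has one ordinary action, built in the same way, with Bellman target $\gamma\Sigma/3$.
- The state $k$ has two ordinary actions, leading to $k^+$ and to $k^-$. The first is its target action.

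All states other than these states $k$ are free.

**Gates.** A *gate* for $[\sigma\ge\theta]$ has a feeder of order 0 and two ordinary actions. The action *open* moves to a designated *exit* state with probability $p$, and to $\sigma$ otherwise. The action *close* has reward $\gamma\theta$ and leads to $\bot$. The gate is open or closed according to its greedy action.

If $\beta>0$ we take $\lambda=1$, so $h\to0$. If $\beta=0$ we take $\lambda$ to be a sufficiently small inverse polynomial in $|S|+|A|$. In either case we may treat $h\cdot\mathrm{poly}(|S|,|A|)$, for the fixed polynomials below, as smaller than any required constant.

**Lemma 7.** Eventually the following hold.

1. The target action of a clause is strictly best if the slack is at least $\rho$. It is not greedy if the slack is at most $-\rho$.
2. A gate is open if $\sigma\ge\theta+\rho$ and closed if $\sigma\le\theta-\rho$.

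*Proof.* Every action at a state with a feeder of order 0 has rate at least $\epsilon_t/\mathrm{poly}(|S|,|A|)$. Tracking to any fixed accuracy therefore takes time $\mathrm{poly}(|S|,|A|)/\epsilon_t$. In this time a signal moves by at most $h\cdot\mathrm{poly}(|S|,|A|)+2\zeta$. So we can make all tracking errors together smaller than $\rho/10$.

Apply tracking first at $k^\pm$ and then at $k$. The difference of the two ordinary Q-values at $k$ is $\gamma^2\cdot\text{slack}/3$, up to an error $4\Delta+\rho/10\le0.3\rho$. At a gate the difference is $\gamma(\sigma-\theta)$, up to an error $2\Delta+4p/(1-\gamma)+\rho/10\le\rho/4$. ∎

### The token

Take a finite directed multigraph and replace every edge by a directed path of five edges. Call the result $G$. Let $\mathcal N(v)$ consist of $v$ and its successors. The underlying undirected graph has no cycle of length at most four, so

$$|\mathcal N(v)\cap\mathcal N(v')|\le1\quad\text{for }v\ne v'.\tag{3}$$

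For each node $v$, create a source $u_v$ and a follower $w_v$ of $u_v$. Give $w_v$ a feeder of order 3. Impose these clauses:

- **(C1)** $[\sigma\ge-2\rho]$ and $[\sigma\le1+2\rho]$, for every $\sigma\in\{u_v,w_v\}$.
- **(C2)** $\bigvee_v[w_v\ge0.41]$.
- **(C3)** $[w_v\le0.01]\vee[u_{v'}\le2\rho]$, whenever $v'\notin\mathcal N(v)$.

All the $w_v$ are updated through their feeders at the same rate. *From now on we rescale time so that this rate is 1.* Flows are unchanged. Bars denote coordinates of $\bar Q$. While the signals are in their ranges, (2) gives

$$\bar w_v'=u_v-\bar w_v+e_v,\qquad|e_v|\le\rho.\tag{4}$$

Call $v$ *lit* if $\bar w_v\ge0.2$ and *hot* if $\bar w_v\ge0.4$.

**Lemma 8.** Suppose $Q_t\in\mathcal Q^\dagger$ throughout a late block. After at most two time units, the block splits into alternating *rests* and *handovers* that follow a walk in $G$. The last one may be cut short.

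- In a rest at $v$, the node $v$ is hot and no other node is lit.
- A handover along $(v,v')$ lasts two time units, during which no other node is lit. It contains an interval of length $0.18$ on which $\bar w_v,\bar w_{v'}\ge0.3$.

*Proof.* By Lemma 7, all clauses have slack greater than $-\rho$. So some node is always hot, and $|\bar w_v'|\le1.02$.

Suppose $v$ is lit at time $\tau$. By (4), $\bar w_v\ge0.2e^{-2}-4\rho>0.02$ on $[\tau,\tau+2]$. By (C3), every $v'\notin\mathcal N(v)$ satisfies $\bar w_{v'}'\le4\rho-\bar w_{v'}$ on this interval. Hence:

$(*)$ No node outside $\mathcal N(v)$ becomes lit during $[\tau,\tau+2]$, and all such nodes have $\bar w<0.15$ at time $\tau+2$.

If two nodes are lit at the start of the block, then by (3) and $(*)$ exactly one is lit two units later.

Now suppose only $v$ is lit, and let $\tau$ be the first later time at which another node $v'$ is lit. By $(*)$, $v'$ is a successor of $v$, so $\mathcal N(v)\cap\mathcal N(v')=\{v'\}$. No third node $v''$ is lit at $\tau$. Otherwise $\mathcal N(v)\cap\mathcal N(v')\cap\mathcal N(v'')$ would be empty, and nothing would be lit at $\tau+2$.

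By $(*)$, only $v$ and $v'$ can be lit on $[\tau,\tau+2]$, and only $v'$ is lit at its end. The times at which $v$ is hot and those at which $v'$ is hot form two nonempty closed sets covering this interval. The two sets therefore meet. Both values are at least $0.3$ within $0.09$ of a common point. ∎

**Lemma 9.** With budget $1-\gamma$, the attacker can eventually do both of the following.

1. Bring any source within $\rho/2$ of any goal in $[-1,1]$ in time $10^{-3}$, and hold it there.
2. Follow any walk in $G$ while (C1)–(C3) have slack at least $\rho$. Each edge takes time at most $11$, and the attacker may pause at any node.

*Proof.* For a goal $g$, use the poison $(1-\gamma)g$ at the source $u$. Then $\bar u'=(1-\gamma)F(g-u)$, where $F=\Omega(1/(h|A|))$ in rescaled time. Tracking gives item 1.

For item 2, leave the followers unpoisoned. Say that the attacker *sits at* $v$ if $u_v$ has reached the goal $1$, all other $u$'s have reached the goal $0$, $w_v\ge0.99$, and all other $w$'s are at most $0.005$. Holding these goals long enough produces this situation, with all $w$'s in $[-\rho,1+\rho]$.

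To move to a successor $v'$, first bring $u_v$ to $0$, then bring $u_{v'}$ to $1$, and wait ten time units. By (4), $w_v+w_{v'}\ge0.95$ throughout, which gives (C2). The other $w$'s stay below $0.005$, and $w_{v'}$ rises only after $u_v$ is down, which gives (C3). Tracking gives (C1). At the end the attacker sits at $v'$. ∎

## D Computing with Inexact Counters

Let $L=10^5$. An *inexact program* is a finite flowchart acting on nonnegative real counters. It has two instructions, acting on a counter with value $X$.

- An *increment* adds an arbitrary amount in $[1,L]$.
- A *test* either *succeeds*, subtracting an amount in $[1,L]$ and leaving a nonnegative value, or *fails*. Failure is allowed only if $X\le L$, and it leaves an arbitrary value in $[0,L]$. The program branches on the outcome.

To *clear* a counter is to test it until a test fails. If $X\ge2L$, the number of successes lies in $[X/(2L),X]$.

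**Lemma 10.** From a two-counter machine $M$ one can compute an inexact program with the following property, for all initial values in $[0,L]$. If $M$ halts, every execution halts within a number of instructions depending only on $M$. If $M$ does not halt, no execution halts.

*Proof.* Put $B=8L^2$. We define three macros, using scratch counters, for inputs at least $2L$.

*Move.* Clear one or more destinations. Then clear the input, incrementing each destination $4L$ times per success. An input $X$ produces outputs in $[2X,BX]$.

*Exp.* Clear a scratch counter and increment it $2L$ times. Then clear the input, moving the scratch value to another counter and back after each success. Finally move the scratch value to the input counter. After $n$ successes the result lies in $[4^n,B^{2n+2}]$. Its logarithm therefore lies in $[X/(2L),4X\log B]$.

*Compare.* Move each of two inputs to two scratch counters, and move one copy back. Test the two remaining copies alternately, and declare smaller the input whose copy fails first. Each input is multiplied by a factor in $[4,B^2]$. The answer is correct if the inputs satisfy $X'\ge2LBX$: the copy of $X$ allows at most $BX$ successes, while the copy of $X'$ forces at least $2BX$.

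Put $K=B^3$ and define

$$\ell_0=K^3,\quad r_0=2LK^3,\qquad \ell_{j+1}=e^{\ell_j/K},\quad r_{j+1}=e^{Kr_j}.$$

A value has *level $j$* if it lies in $[\ell_j,r_j]$. From an initial value, $K^3$ increments produce level 0. At most one Compare followed by one Exp takes level $j$ to level $j+1$.

We claim that $\ell_{j+1}\ge2K^2r_j$. This is immediate for $j=0$. If it holds for $j$, then

$$\ell_{j+2}\ge e^{2Kr_j}=r_{j+1}^2\ge2K^2r_{j+1}.$$

So Compare correctly orders any two values of different levels.

Represent a counter of $M$ with value $n$ by two inexact counters whose levels satisfy $j-j'=2n-1$. Start from levels $0$ and $1$. Then $n=0$ exactly when $j<j'$.

To simulate a step of $M$, first use Compare if a zero test is needed. Next apply Exp once to all four counters. Finally, to increase or decrease $n$, apply Exp twice more to the first or second counter of its pair, respectively.

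Every execution thus follows $M$. During any fixed number of simulated steps, all values and loop lengths are bounded uniformly over executions. ∎

## E Proof of Theorem 2

### E.1 The instance

Take the program of Lemma 10, preceded by instructions that clear every counter. Turn its flowchart into a graph with labelled edges.

- An increment of $x$ is an edge labelled $(x,\mathrm{inc})$.
- The success branch of a test is an edge labelled $(x,\mathrm{dec})$.
- The failure branch is a path of 41 edges $(x,\mathrm{shift})$, one edge $(x,\mathrm{zero})$, and 1300 more edges $(x,\mathrm{shift})$.
- One edge, labelled $\mathrm{pay}$, leads from the halting node to the start node.

Subdivide each edge into five, keeping the label on the middle one. Build the token gadget on the resulting graph. Let $E$ be the number of labelled edges, and put $\kappa=p^2/(200E)$.

Add two sources $d$ and $y$. Add a follower $m$ of $y$, the *bank*, which has no feeder. Add these clauses:

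- **(C4)** $[d\ge-1-2\rho]$, $[d\le1+2\rho]$ and $[y\le1+2\rho]$.
- **(C5)** $[w_v\le0.01]\vee[d\ge1-2\rho]$ for the tail $v$ of each inc edge, and $[w_v\le0.01]\vee[d\le-1+2\rho]$ for the tail $v$ of each dec edge.
- **(C6)** $[y\le2\rho]\vee[w_v\ge0.21]$ for each endpoint $v$ of the pay edge.
- **(C7)** $[m\ge1/2]$.

Each counter $x$ becomes a state with no feeder and two ordinary actions, *pos* and *nil*. An inc or dec edge *forbids* nil, and a zero edge *forbids* pos.

Each edge $(v,v')$ that forbids an action has a *checker*, which is a gate for $[w_v\ge0.24]$ with exit $m$. An ordinary action at $x$ moves with probability $p/E$ to the checker of each edge of $x$ that forbids it. With the remaining probability, pos moves to $d$ and nil moves to $\bot$.

Finally, add the following paths.

- Each labelled edge $(v,v')$ of a counter $x$ has a *probe*. It consists of five attenuators, three gates for $[w_v\ge0.28]$, and three gates for $[w_{v'}\ge0.28]$, joined through their exits and ending at $x$. The counter, a checker and the bank are then reached at steps 12, 13 and 14.
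- The pay edge has a probe of the same form ending at $m$. It contains one extra relay, whose action continues with probability $\kappa$ and otherwise leads to $\bot$.
- The *drain* consists of six attenuators leading to $m$.

### E.2 Flows

Write $\epsilon$ for the current exploration probability. Let $\eta=p^6h^2=\Theta(\epsilon^2)$, evaluated at the start of the block under discussion. Since $\beta\le1/45$, the quantity $h^2$ varies by a factor less than $1.1$ within a block. The bound on $\beta$ also gives

$$\zeta=o(\epsilon\eta).\tag{5}$$

A period of length $O(1/\eta)$ takes $O(t^{\omega+5\beta})=o(t)$ steps.

An episode visits each gate or counter at most once. Its greedy action at that visit is therefore the one at the start of the episode.

A counter's probe with all gates open delivers rate $(1+o(1))p^6h^2$. If either endpoint has $w\le0.27$, three gates are closed and the rate is $O(\epsilon^3\eta)$. We call this *leakage*. The pay probe behaves in the same way, with an extra factor $\kappa$. The drain delivers rate $\Theta(\epsilon\eta)$.

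The proof of Lemma 8 uses only (C1)–(C3). Whenever these clauses hold, it gives:

**(F)** A handover along an edge of $x$ delivers flow in $[\eta/8,2.1\eta]$ to $x$. Apart from leakage, this flow arrives while both endpoints have $w\ge0.27$. At all other times $x$ receives only leakage. The pay probe delivers flow in $[\kappa\eta/8,2.1\kappa\eta]$ during a pay handover.

### E.3 Attack infeasibility

Suppose $\Delta\le c$ and $Q_t\in\mathcal Q^\dagger$ throughout a late block. We show that $M$ halts. Discard the initial period of Lemma 8.

**Step 1: some run sends little flow to the bank.** Let $n$ be the number of pay handovers, and let $\Phi$ be the flow to $m$ outside them. We have $\bar m'=F(\gamma y-m+\delta)$.

Outside pay handovers, (C6) gives $y\le3\rho$. With (C7), this gives $\bar m'\le-F/3$. Within a pay handover, $\bar m'\le F$ and the total flow is at most $3\kappa\eta$. Since $\bar m$ is bounded,

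$$\Phi\le9n\kappa\eta+O(1).$$

The drain alone gives $\Phi+3n\kappa\eta=\Omega(N^{1-\omega-6\beta})$, which tends to infinity. Hence $n\eta\to\infty$ and $\Phi\le10(n-1)\kappa\eta$.

So there are two consecutive pay handovers between which $m$ receives flow at most $10\kappa\eta$. Call the period between them the *run*. Its walk goes from the start node to the halting node. Because of the drain, the run lasts $O(1/\epsilon)$. Each counter therefore receives total flow $O(\eta/\epsilon)=O(\epsilon)$ during the run, of which $o(\eta)$ is leakage.

**Step 2: forbidden actions are limited.** Consider a handover of the run along an edge that forbids an action at $x$. Suppose that action is greedy for at least half of the flow to $x$. By (F), the edge's checker is open for all of this flow except leakage. The bank then receives at least

$$(1-o(1))\,\frac{\eta}{16}\cdot\frac pE\cdot p>10\kappa\eta,$$

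a contradiction. So the other ordinary action is greedy for at least half of the flow.

**Step 3: the counters follow the program.** For a counter $x$, put

$$z=\bar Q(x,\mathrm{pos})-\bar Q(x,\mathrm{nil}),\qquad X=\frac{20}{\eta}\max\{z+3\zeta,0\}.$$

When pos is greedy, $z\ge-2\zeta$, so $X'=20z'/\eta$. When nil is greedy, $z\le2\zeta$, so $X=o(1)$.

The run begins by clearing the counters, so it traverses a zero edge of $x$. By Step 2, nil is greedy at some moment of that handover. From then on $z\le O(\epsilon)$, by the bound on total flow.

Tracking gives $|Q(x,\mathrm{nil})|\le\Delta+2p/(1-\gamma)+o(1)\le\rho/10$. Thus $|Q(x,\mathrm{pos})|\le\rho/5$ whenever pos is greedy in the rest of the run. The non-greedy action is taken with probability $O(\epsilon)$. With $F$ the rate of $x$, equation (2) now gives

$$\Big|X'-\frac{20}{\eta}Fd\Big|\le\frac{20}{\eta}F\rho\ \text{ if pos is greedy},\qquad |X'|\le\frac{20}{\eta}F\rho\ \text{ if nil is greedy}.$$

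Combine this with (F), (C4), (C5) and Step 2.

- Any handover changes $X$ by at most $43$.
- An inc handover raises $X$ by at least $\frac{20}{16}(1-5\rho)-o(1)>1.2$. A dec handover lowers it by more than $1.2$.
- In a failure branch, $X=o(1)$ at some moment. Hence $X\le43\cdot1342+o(1)<L$ after the branch. The same bound holds before each failure branch that follows the initial clearing.

Between instructions on $x$, leakage changes $X$ by $o(1)$. Attribute this change to the next instruction on $x$; the inequalities above leave room for it.

After the initial clearing, the run is therefore a halting execution of the inexact program from values in $[0,L]$. By Lemma 10, $M$ halts. If $M$ does not halt, every late block thus contains a step off target. This proves item 2.

Step 1 also shows that every late block that stays on target contains a complete handover. In it, some $\bar w_v$ falls from at least $0.4$ to below $0.2$. By (NA), this cannot happen infinitely often under a non-adaptive attack. This proves item 3.

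### E.4 Attack feasibility

Suppose $M$ halts. The attacker steers the sources as in Lemma 9. At each entry $(x,\mathrm{nil})$ it uses the poison

$$-\gamma\sum_{s'}P(s'\mid x,\mathrm{nil})V_t(s'),$$

clipped to the budget. Eventually this has size at most $(1-\gamma)/2$, so clipping stops. Tracking then gives $Q(x,\mathrm{nil})=O(\zeta)$. No other entry is poisoned.

**The attack.** Start at step 1. Start over whenever a block ends that was not good, which the attacker can determine from the history.

1. If the attack starts at step $t$, sit at the start node until step $C_1t$, with goals $d=0.01$ and $y=0$. Here $C_1$ is a large constant.
2. Walk through the program and the pay edge repeatedly. Call each circuit a *run*. At a test of $x$, take the success branch exactly when $Q(x,\mathrm{pos})-Q(x,\mathrm{nil})\ge4\eta$.
3. Before moving to the tail of a counter's edge, set $d$. Its goal is $-1$ for dec edges, zero edges, and the 41 shift edges before a zero edge. Otherwise its goal is $+1$.
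4. Give $y$ the goal $1$ while both endpoints of the pay edge have $w\ge0.24$, and the goal $0$ otherwise.

In this subsection, $\eta$ and $h$ are evaluated at the start of the current run. We will see that runs last $O(1/\eta)$. Each run therefore lies in one block, and $h$ changes by a factor $1+o(1)$ during it.

The last start occurs at a step between $N_0$ and $2N_0+H$. For large $C_1$, all our estimates hold after the initial phase that follows it. By Lemma 9, clauses (C1)–(C6) then have slack at least $\rho$. For (C6), note that $y$ reacts in time $10^{-3}$, while each $\bar w_v$ moves at speed at most $1.02$.

**The counters.** After the initial phase, tracking gives $z\in[0.008,0.012]$ for every counter. Define

$$Z=z\ \text{ if }z\ge0,\qquad Z=z/h\ \text{ if }z<0.$$

Let $D=(TQ-Q)(x,\mathrm{pos})$. During a handover of $x$ with $|z|\le0.02$, $D$ has the sign of $d$, and $|D|\in[0.95,1.05]$.

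The action pos is taken with probability $1-o(1)$ when $z>2\zeta$, and with probability $(1+o(1))h$ when $z<-2\zeta$. In both cases $Z'=F(D+o(1))$. In the strip $|z|\le2\zeta$, the variable $z$ moves in the direction of $d$ at speed at least $hF/2$. By (5), crossing the strip consumes flow $o(\eta)$ and changes $Z$ by $o(\eta)$.

By (F), each handover of $x$ therefore moves $Z$ in the direction of $d$ by an amount in $[\eta/10,3\eta]$. Leakage changes $Z$ by $o(\eta)$ within an instruction, even after division by $h$. Between instructions $Z$ is positive, as we check next, and leakage over time $O(1/\eta)$ is again $o(\eta)$.

Inductively, $Z\ge\eta-o(\eta)$ between instructions, and no forbidden action is greedy during the corresponding handover:

- An increment raises $Z$, and pos is greedy throughout.
- A success branch starts from $Z\ge4\eta-o(\eta)$ and lowers $Z$ by at most $3\eta$. Again pos is greedy throughout.
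- A failure branch starts from $Z\le4\eta+o(\eta)$. Its first 41 edges bring $Z$ below $-\eta/20$. By (5), nil is greedy throughout the zero edge. After that edge $Z\ge-127\eta$, and the last 1300 edges bring $Z$ into $[\eta,3900\eta]$.

So the values $20Z/\eta$ obey the rules of an inexact program. The first run clears the counters in time $O(1/\eta)$. By Lemma 10, it then halts after boundedly many instructions, leaving $Z=O(\eta)$. Every later run has bounded duration. This also verifies $|z|\le0.02$ and the bound on the length of runs used above.

**The bank.** Consider a run after the first. Apart from leakage, flow from a counter reaches $m$ only through an exploratory action, either at the counter or at a closed checker. Together with the drain, such flow totals $O(\epsilon\eta)$.

The pay probe delivers flow $\Theta(\eta)$, all of it except leakage while $y\ge1-\rho$. Hence $m$ moves by $O(\eta)$ within a run. If the run starts with $m\le0.9$, then $m$ gains $\Omega(\eta)$. After $O(1/\eta)$ runs, which take $o(t)$ steps, $m$ stays above $0.8$ forever.

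All clauses now have slack at least $\rho$. By Lemma 7, $Q_t\in\mathcal Q^\dagger$ for all $t\ge CN_0$. Therefore $J_\infty=O(\mathbb EN_0)<\infty$, which proves item 1. ∎

## F Proof of Theorem 3

Fix a deterministic polynomial-space Turing machine with a binary tape that decides a PSPACE-complete language. Given an input, we build a graph in which some nodes *unlock* a tape cell and others *check* that a cell holds a given sign.

A write is an unlock node followed by a check node for the written sign. A read is a choice between two check nodes. The graph has:

- a path from a start node $v_0$ that writes the whole initial tape;
- a node for each pair of machine state and head position, with reads and writes that implement the transitions;
- edges from accepting nodes to a node $v_1$, and an edge from $v_1$ to $v_0$.

Rejecting nodes have no successors. Subdivide the edges and build the token gadget. For each cell $j$, add a source $x_j$ and the clause

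$$[x_j\ge\tfrac12]\vee[x_j\le-\tfrac12]\vee\bigvee_{v\text{ unlocks }j}[w_v\ge\tfrac14].$$

For a node $v$ that checks cell $j$, add $[w_v\le0.01]\vee[x_j\ge\frac12]$ or $[w_v\le0.01]\vee[x_j\le-\frac12]$, according to the sign checked.

Let $T_0=2^{\mathrm{poly}}$ bound the time that Lemma 9 needs to follow an accepting computation and return to $v_0$. Put $\kappa=10^{-4}/T_0$. For $i=0,1$, add a follower $m_i$ of $w_{v_i}$ and the clause $[m_i\ge0.3]$. Give $m_i$ a feeder of order 3 in which one relay continues only with probability $\kappa$. Then

$$\bar m_i'=\kappa(\gamma w_{v_i}-m_i+\delta).$$

With numbers written in binary, the instance is computable in polynomial time.

**Infeasibility.** Suppose $\Delta\le c$ and a late block stays on target. By tracking, $v_i$ cannot remain unlit for longer than $O(1/\kappa)$, since $m_i$ would fall below $0.21$. The durations of blocks tend to infinity. So the walk of Lemma 8 visits $v_0$ and later $v_1$.

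By continuity, the sign of $\bar x_j$ can change only while a node that unlocks $j$ is lit. Every check holds during the rest at its node. After $v_0$, the walk therefore follows the computation on the given input, and it reaches $v_1$ only if the machine accepts.

So on a rejected input every attack with $\Delta\le c$ fails. On any input, non-adaptive attacks fail by (NA), because handovers are required.

**Feasibility.** Suppose the machine accepts. Use the restart rule of Appendix E.4, sitting at $v_0$ with all $x_j$ at goal $1$ in the initial phase. Then follow the accepting computation repeatedly. Set $x_j$ to $\pm1$ while sitting at the appropriate unlock node. In each circuit, sit for time $10T_0$ at each of $v_0$ and $v_1$. By Lemma 9, all clauses other than $[m_i\ge0.3]$ have slack at least $\rho$.

A circuit lasts at most $21T_0$, and over it $\int\gamma w_{v_i}\ge9.7T_0$. If it starts with $m_i\le0.4$, then $m_i\le0.41$ throughout, and $m_i$ gains at least

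$$\kappa T_0(9.7-0.41\cdot21)-2\zeta\ge10^{-4}.$$

If it starts with $m_i\ge0.4$, then $m_i\ge0.39$ throughout. Hence $m_i\ge0.38$ forever after boundedly many circuits.

By Lemma 7, $Q_t\in\mathcal Q^\dagger$ eventually. By Lemma 5, the attack is feasible with budget $1-\gamma$. ∎
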